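\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,mathtools,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zPB}{z^{\mathrm{PB}}}
\newcommand{\half}{\tfrac12}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Complexity and Approximation of the Path-Based Relaxation for Maximum-Reliability Stochastic Network Interdiction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the path-based relaxation of the maximum-reliability stochastic network interdiction problem (SNIP), in which the reliability constraint of each path is replaced by its convex hull. Towle and Luedtke showed that this linear program is at least as strong as the relaxation of the deterministic equivalent formulation. We ask how hard it is to solve. First, we show that it is harder than SNIP itself unless the polynomial hierarchy collapses. Comparing its value with a given number is $\Pi_2^p$-complete, even on series-parallel instances whose integer optimum can be found in polynomial time. On these instances it is also NP-hard to approximate the value within a factor $2^{L^{1-\eta}}$, where $L$ is the input length and $\eta>0$ is fixed. Second, for every fixed $\epsilon>0$ and every network, we construct a polynomial-size linear program that attains a fraction $\kappa^{\epsilon}$ of the bound. Here $\kappa$ is the smallest nonzero factor by which a sensor multiplies an evasion probability, capped at $1/2$. This yields an approximation scheme with relative error when $\kappa$ is bounded away from zero, and one with additive error for all instances. Neither scheme can be made fully polynomial unless $\mathrm{P}=\mathrm{NP}$.

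\medskip
\noindent\textbf{Keywords.} Network interdiction; integer programming; valid inequalities; polynomial hierarchy; extended formulations
\end{abstract}

\section{Introduction}

In network interdiction, a defender spends a limited budget to make a network less useful to an attacker. The maximum-reliability stochastic network interdiction problem (SNIP) of Pan et~al.\ \cite{pan2003} models the placement of sensors against a smuggler whose origin and destination are random. Each sensor lowers the probability of crossing an arc undetected. The smuggler sees the sensors and takes a most reliable path, and the defender minimizes the expected reliability of that path. Deterministic equivalent formulations (DEFs) and Benders methods for SNIP are developed in \cite{bodur2017,morton2007,pan2008}.

Towle and Luedtke \cite{towle2018} formulate SNIP with one constraint per path. They prove that convexifying each of these constraints gives a bound at least as strong as the linear programming (LP) bound of the DEF. We call the resulting LP the \emph{path-based relaxation}. Their algorithm approximates it by applying inequalities of Ahmed and Atamt\"urk \cite{ahmed2011}, among others, to heuristically chosen paths. The initial root gaps they report are close to those of the DEF and sometimes larger, so the bound in their theorem is not always reached. We ask what it would take to compute this bound, exactly or approximately.

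We obtain two answers, summarized in Table~\ref{tab:summary}. First, the path-based relaxation is complete for $\Pi_2^p$, a class on the second level of the polynomial hierarchy. SNIP itself belongs to NP, and on our instances it is solved by a short dynamic program. Thus, unless the hierarchy collapses, polynomially many calls to a mixed-integer programming (MIP) solver suffice neither to compute the bound nor to decide whether a violated path cut remains. The bound is also NP-hard to approximate within an almost exponential factor.

Second, the hardness of approximation is caused by sensors that are nearly, but not completely, effective. Suppose each sensor either blocks its arc or multiplies its evasion probability by at least $\kappa\le 1/2$. For every fixed $\epsilon>0$, we give a polynomial-size LP whose value is within a factor $\kappa^\epsilon$ of the bound. The degree of the polynomial does not depend on $\kappa$, and all sensors may have different effects.

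\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Accuracy & $\kappa$ bounded away from $0$ & $\kappa$ arbitrary\\
\midrule
Exact & $\Pi_2^p$-complete & $\Pi_2^p$-complete\\
Relative error & PTAS, no FPTAS & NP-hard within $2^{L^{1-\eta}}$\\
Additive error & PTAS, no FPTAS & PTAS, no FPTAS\\
\bottomrule
\end{tabular}
\caption{Complexity of the path-based bound. (F)PTAS stands for (fully) polynomial-time approximation scheme, and ``no FPTAS'' assumes $\mathrm{P}\ne\mathrm{NP}$.}
\label{tab:summary}
\end{table}

The closest earlier hardness results are on the first level of the hierarchy. Ahmed and Atamt\"urk \cite{ahmed2011} use \textsc{Partition} to show that linear optimization is NP-hard over the type of set that describes one path. Pacheco et~al.\ \cite{pacheco2026} reduce \textsc{Partition} to membership, at the all-halves vector, in a closure for bilevel shortest-path problems. We use the same connection with partitions. We must also let the choice of path act as a second quantifier, and prevent the LP from escaping to another fractional point. When all sensors on a path have the same effect, the hull for that path is known explicitly \cite{trx2013}. Zhou et~al.\ \cite{zhou2026} study a different question, namely when the entire value function of an interdiction problem is supermodular or submodular.

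Other relaxations are known to be intractable. Separation is NP-hard for Chv\'atal--Gomory cuts \cite{eisenbrand1999} and split cuts \cite{caprara2003}, and surrogate and group bounds are NP-hard to compute \cite{dokka2021}. The two closures have nevertheless been explored by separating cuts with a MIP solver \cite{balas2008,fischetti2007}. Our first result is an obstacle to that approach for the path-based relaxation.

In Section~\ref{sec:problem}, we define the relaxation and collect preliminary facts. We prove the hardness results in Section~\ref{sec:hard}. In Section~\ref{sec:approx}, we derive valid inequalities and use them to build the compact approximation.

\section{Problem statement and preliminary results}\label{sec:problem}

We follow the notation of \cite{towle2018}. The network has nodes $N$ and arcs $A$. A sensor can be placed on $a\in D\subseteq A$ at cost $c_a>0$, subject to a budget $b>0$. Arc $a$ is crossed undetected with probability $r_a\in(0,1]$ if it has no sensor, and $q_a\in[0,r_a)$ if it has one. We call $q_a/r_a$ the \emph{ratio} of $a\in D$. Scenario $\omega=(s,t)\in\Omega$ has probability $p_\omega$, and $\mathcal{P}_{st}\ne\emptyset$ is the set of simple $s$--$t$ paths. All data are rational, and $L$ is their binary encoding length. We allow parallel arcs, which can be eliminated by inserting noninterdictable arcs with $r_a=1$. For a vector $x$ and a set $S$, we write $x(S)\coloneqq\sum_{a\in S}x_a$.

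\subsection{Path-based relaxation}

For a path $P$ and $x\in\{0,1\}^D$, let
\[
\bar h_P(x)\coloneqq\prod_{a\in P}r_a\prod_{a\in P\cap D\colon x_a=1}\frac{q_a}{r_a},
\qquad
H_P\coloneqq\{(x,\pi)\in\{0,1\}^D\times\R\colon \pi\ge\bar h_P(x)\}.
\]
For $x\in[0,1]^D$, the least $\pi$ with $(x,\pi)\in\conv(H_P)$ is
\begin{equation}\label{eq:g}
g_P(x)\coloneqq\min\{\E\,\bar h_P(X)\colon X\text{ is a random vector in }\{0,1\}^D,\ \E X=x\}.
\end{equation}
Let $O^{st}(x)\coloneqq\max\{g_P(x)\colon P\in\mathcal{P}_{st}\}$. The path-based relaxation \cite[Theorem~1]{towle2018} has value
\begin{equation}\label{eq:pb}
\zPB\coloneqq\min\Big\{\sum_{\omega=(s,t)\in\Omega}p_\omega O^{st}(x)\colon c^\top x\le b,\ x\in[0,1]^D\Big\}.
\end{equation}
Requiring $x$ to be binary in \eqref{eq:pb} gives SNIP.

\subsection{Upper bounds on complexity}

A decision problem is in $\Pi_2^p$ if its no-instances are characterized by a condition of the form $\exists y\,\forall y'\colon R(y,y')$, where $y,y'$ have polynomial length and $R$ can be tested in polynomial time.

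\begin{proposition}\label{prop:member}
Given an instance and a rational $K$, deciding whether $\zPB\le K$ is in $\Pi_2^p$. So is deciding whether $O^{st}(x)\le K$ for a given rational $x$.
\end{proposition}
\begin{proof}
The vertices and the extreme ray of $\conv(H_P)$ have polynomial encoding length, and hence so do its facets \cite[Theorem~10.2]{schrijver1986}. Write \eqref{eq:pb} as an LP in $|D|+|\Omega|$ variables using these facets. A basic optimal dual solution uses at most $|D|+|\Omega|$ of them. Thus $\zPB>K$ if and only if there is a polynomial-length list of scenarios, paths and inequalities with two properties. Each inequality holds at $(X,\bar h_P(X))$ for its path $P$ and all binary $X$, and has the form $\pi\ge\beta-\gamma^\top x$. The LP consisting of these inequalities, the budget constraint and the bounds on $x$ has value greater than $K$. This condition has the required form. For $O^{st}(x)>K$, one inequality suffices.
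\end{proof}

\begin{definition}
An instance is \emph{elementary} if it has one scenario $(s,t)$, all costs equal one, and its network is series-parallel with terminals $s$ and $t$.
\end{definition}

The following is a standard dynamic program.

\begin{proposition}\label{prop:dp}
SNIP can be solved in polynomial time on elementary instances.
\end{proposition}
\begin{proof}
For each subnetwork in a series-parallel decomposition and $0\le i\le|D|$, let $F(i)$ be the least maximum reliability attainable with at most $i$ sensors. Then $F(i)=\min_{i'}F_1(i')F_2(i-i')$ for a series composition, and $F(i)=\min_{i'}\max\{F_1(i'),F_2(i-i')\}$ for a parallel composition.
\end{proof}

\section{Hardness of the path-based relaxation}\label{sec:hard}

\begin{theorem}\label{thm:exact}
Deciding whether $\zPB\le K$ is $\Pi_2^p$-complete, as is deciding whether $O^{st}(\half\one)\le K$. Both statements hold for elementary instances with all ratios in $\{0\}\cup[\half,1)$. Both also hold for elementary instances with $q>0$.
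\end{theorem}

A MIP can be solved in polynomial time with an NP oracle. A polynomial-time algorithm for either problem that may call a MIP solver would therefore collapse the polynomial hierarchy to $\mathrm{P}^{\mathrm{NP}}$.

\begin{theorem}\label{thm:inapprox}
Unless $\mathrm{P}=\mathrm{NP}$, the following hold for elementary instances.
\begin{enumerate}
\item[(i)] For no fixed $\eta\in(0,1)$ can a number in $[2^{-L^{1-\eta}}\zPB,\ \zPB]$ be computed in polynomial time.
\item[(ii)] No algorithm computes $\zPB$ with additive or relative error $\epsilon$ in time polynomial in $L$ and $1/\epsilon$, even if all ratios are in $\{0\}\cup[\half,1)$.
\end{enumerate}
\end{theorem}

Both theorems follow from a single construction, which we analyze in Lemma~\ref{lem:gadget}.

\subsection{Network construction}\label{subsec:gadget}

A \emph{selection system} consists of finitely many items with weights $w_i>0$, a target $T>0$, and $n\ge1$ disjoint pairs of items. Items in no pair are \emph{fixed}. A \emph{selection} consists of all fixed items and one item from each pair. The \emph{defect} of the system is
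\[
\Delta\coloneqq\max_{\text{selections }I}\ \min_{S\subseteq I}\,|w(S)-T|.
\]
In our applications, $e^T$ and all $e^{w_i}$ are rational. Let $w_{\min}\coloneqq\min_iw_i$, and define
\[
Z\coloneqq2T+\sum_iw_i,\qquad R\coloneqq nZ+\sum_{i\text{ fixed}}w_i,\qquad W\coloneqq R-T.
\]

The \emph{item network} has arc weights $\alpha_a$, and is the series composition of the following pieces.
\begin{itemize}
\item For each fixed item $i$, one arc of weight $w_i$.
\item For each pair $\{i,i'\}$, two parallel paths of two arcs each, with weights $(w_i,Z-w_i)$ and $(w_{i'},Z-w_{i'})$. The second arc of each path is a \emph{filler}.
\item One \emph{balancing} arc of weight $R-2T$.
\end{itemize}
Let $m$ be the number of these \emph{item arcs}. Each is interdictable, with $r_a=1$ and $q_a=e^{-\alpha_a}$. Every item arc has weight at least $w_{\min}$, and every path $Q$ through the item network has weight $2W$. Moreover,
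\begin{equation}\label{eq:defect}
\max_Q\ \min_{S\subseteq Q}\,|\alpha(S)-W|=\Delta.
\end{equation}
Indeed, replacing $S$ by $Q\setminus S$ does not change $|\alpha(S)-W|$, so we may assume that $S$ consists of the balancing arc and a set $S'$ of other arcs. Then $\alpha(S)-W=\alpha(S')-T$. If $S'$ contains a filler, this is at least $T$, so $S'=\emptyset$ does as well. The remaining sets $S'$ are the subsets of the selection determined by $Q$.

The item network ends at $t$. Given an integer $j\ge0$, we join $s$ to its first node by $m-1+j$ parallel \emph{guard} arcs and one \emph{bypass} arc. Guards are interdictable, with $r_a=1$ and $q_a=0$. The bypass is not interdictable and has $r_a=\half e^{-W}$. We use unit costs and set
\[
b\coloneqq|D|/2,\qquad K\coloneqq\half e^{-2W},\qquad\rho\coloneqq e^{w_{\min}}-1.
\]
This instance is elementary. Paths through the bypass test whether $Q$ can be split evenly. Paths through the guards keep the LP from moving its budget to the heaviest item arcs.

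\begin{lemma}\label{lem:gadget}
If $\Delta=0$, then $\zPB\le O^{st}(\half\one)\le K$. If $\Delta\ge\delta>0$, then the following hold.
\begin{enumerate}
\item[(a)] If $j\rho\ge m-1$ and $W\le1$, then $\zPB\ge K\big(1+\delta^2/(2+4j)\big)$.
\item[(b)] If $j=0$ and $\delta\le w_{\min}$, then $\zPB\ge K\cosh(\delta)/(1+mW/\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ consist of an arc $a_0$ leaving $s$, followed by a path $Q$ through the item network. For binary $X$,
\begin{alignat}{2}
\bar h_P(X)&=2K(1-X_{a_0})\exp\Big(\sum_{a\in Q}\alpha_a(1-X_a)\Big)\qquad&&\text{if $a_0$ is a guard},\label{eq:guard}\\
\bar h_P(X)&=K\exp\Big(W-\sum_{a\in Q}\alpha_aX_a\Big)&&\text{if $a_0$ is the bypass}.\label{eq:bypass}
\end{alignat}
Assume first that $\Delta=0$. In \eqref{eq:guard}, interdict either $a_0$ or $Q$, each with probability $\half$. In \eqref{eq:bypass}, interdict either $S$ or $Q\setminus S$, each with probability $\half$, where $\alpha(S)=W$. In both cases the expected reliability is $K$, so $g_P(\half\one)\le K$ by \eqref{eq:g}. The point $\half\one$ satisfies the budget constraint, which proves the first claim.

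Now assume $\Delta\ge\delta>0$. Let $x$ be optimal in \eqref{eq:pb}, and write $\zPB=K(1+\sigma)$. Let $a_0$ be a guard with the smallest value of $x$, and define
\[
\tau\coloneqq x_{a_0}-\half,\qquad u\coloneqq(\tau+\sigma/2)/\rho.
\]
Consider an item arc $a$ and a path $P$ containing $a_0$ and $a$. By \eqref{eq:guard} and $e^{\alpha_a}\ge1+\rho$, the inequalities
\[
\pi\ge2K(1-x_{a_0}),\qquad\pi\ge2K\big[(1-x_{a_0})+\rho(1-x_{a_0}-x_a)\big]
\]
are valid for $H_P$. With $\pi=K(1+\sigma)$, they give $u\ge0$ and $f_a\coloneqq x_a-\half+\tau+u\ge0$. The budget constraint is $\sum_{a\in D}(x_a-\half)\le0$. Summing over all item arcs, we therefore have
\[
\sum_af_a\le m(\tau+u)-(m-1+j)\tau.
\]
Let $Q$ attain the maximum in \eqref{eq:defect}. Because $\alpha_a\le2W$ and $f_a\ge0$,
\begin{equation}\label{eq:mean}
\bar y\coloneqq\sum_{a\in Q}\alpha_ax_a-W=\sum_{a\in Q}\alpha_af_a-2W(\tau+u)\le2W\big[(m-1)u-j\tau\big].
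\end{equation}
For every binary $X$, the number $y=\sum_{a\in Q}\alpha_aX_a-W$ satisfies $|y|\ge\delta$. Outside $(-\delta,\delta)$, the convex function $e^{-y}$ lies above its secant $\cosh\delta-y\sinh(\delta)/\delta$. Taking expectations in \eqref{eq:bypass} gives
\begin{equation}\label{eq:secant}
1+\sigma\ge\cosh\delta-\frac{\sinh\delta}{\delta}\,\bar y.
\end{equation}

In case (a), $(m-1)u\le j\rho u=j\tau+j\sigma/2$, so \eqref{eq:mean} gives $\bar y\le jW\sigma$. By \eqref{eq:secant},
\[
\sigma\Big(1+jW\,\frac{\sinh\delta}{\delta}\Big)\ge\cosh\delta-1\ge\frac{\delta^2}{2}.
\]
The claim follows because $\delta\le\Delta\le W\le1$, and hence $\sinh(\delta)/\delta\le2$.

In case (b), $\tau\le\half$ implies $u\le(1+\sigma)/(2\rho)$, so $\bar y\le mW(1+\sigma)/\rho$. Also, $\sinh\delta\le e^\delta-1\le\rho$. Then \eqref{eq:secant} gives $(1+\sigma)(1+mW/\delta)\ge\cosh\delta$.
\end{proof}

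\subsection{Hardness of the exact problem}

We use the $\Pi_2^p$-complete problem of deciding whether $\forall y\,\exists y'\,\varphi(y,y')$ is true, where $\varphi$ is in conjunctive normal form with at most three literals per clause \cite{stockmeyer1976,wrathall1976}. Quantified versions of \textsc{Subset Sum} are familiar from bilevel knapsack problems \cite{caprara2014}. We adapt the textbook encoding so that the \emph{exponentials} of the weights are short rational numbers.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Membership is Proposition~\ref{prop:member}. For hardness, assume there is at least one universal variable. Add the clause $y_i\vee\neg y_i$ for each universal variable, so that every universal literal occurs in a clause.

We first represent items by nonzero vectors in $\Z_+^d$, with one coordinate for each clause and one for each existential variable. Each literal is an item. Its vector has a one for every clause containing it and, if it is existential, a one for its variable. Each clause supplies two more items, both equal to the unit vector of that clause. The two literals of a universal variable form a pair, and all other items are fixed. The target has entry three for each clause and one for each existential variable.

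A selection is an assignment to $y$. A subset that sums to the target contains exactly one literal of each existential variable and at least one literal of each clause. It therefore extends $y$ to a satisfying assignment. Conversely, the true literals of a satisfying assignment can be completed to such a subset with the clause items. Thus the formula is true if and only if every selection has a subset that sums to the target.

Apply the formulas of Section~\ref{subsec:gadget} to these vectors. Every arc weight, and $W$, becomes a vector in $\Z_+^d$. Let $V$ be the coordinate sum of the vector for $W$, which is polynomially bounded. Let $\wp_1<\dots<\wp_d$ be the first $d$ primes greater than $3V$. These are polynomially bounded by Chebyshev's estimate. Replace each vector $v$ by the number
\[
\sum_{i=1}^dv_i\ln\frac{\wp_i}{\wp_i-1}.
\]
This linear map is injective on $\Z^d$. Indeed, if $i$ is the largest index with $v_i\ne0$, then $\wp_i$ has exponent $v_i$ in $\prod_l(\wp_l/(\wp_l-1))^{v_l}$. Hence $\Delta=0$ if and only if the formula is true.

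Each logarithm is at most $1/(3V)$, so $W\le1/3$ and every item arc has ratio at least $e^{-2/3}>\half$. Because $\rho\ge1/\wp_d$, the choice $j\coloneqq m\wp_d$ satisfies $j\rho\ge m-1$. The vector of an arc has coordinate sum at most $2V$, so the instance and $K$ are rational and can be computed in polynomial time. By Lemma~\ref{lem:gadget}, $\zPB\le O^{st}(\half\one)\le K$ if the formula is true, and $O^{st}(\half\one)\ge\zPB>K$ otherwise.

Finally, we remove the zero ratios. The vector representing $\alpha(S)-W$ in \eqref{eq:defect} has $1$-norm at most $V$. Thus $e^\Delta$ is rational with denominator at most $\wp_d^V$, and $\Delta>0$ implies $\Delta\ge\delta\coloneqq\half\wp_d^{-V}$. Give each guard $q_a=\bar q\coloneqq K\delta^2/(4+8j)$. This raises every value of $\bar h_P$ by an amount in $[0,\bar q]$. Both $\zPB$ and $O^{st}(\half\one)$ are now at most $K+\bar q$ if the formula is true, and at least $K+2\bar q$ otherwise.
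\end{proof}

\subsection{Hardness of approximation}

To create a gap, we need a selection system with polynomially bounded integer weights. We use numbers whose sums of three are distinct. Sets with distinct sums play a similar role in the unary hardness proof of \cite{caprara2014}.

\begin{proof}[Proof of Theorem~\ref{thm:inapprox}]
Consider a 3-SAT formula with $n$ variables, no repeated clauses, and exactly three distinct literals per clause. Number the literals $1,\dots,2n$. Let $B\coloneqq25n^3$ and $T_0\coloneqq8nB^3$. Literal $i$ is an item of weight
\[
v_i\coloneqq i+i^2B+i^3B^2+B^3,
\]
and complementary literals form a pair. Each clause $C$ is a fixed item of weight $T_0-v(C)$. No carries occur when three literal weights are added in base $B$. In particular, $3B^3<v(C)<4B^3$.

The literal items together weigh less than $T_0$, and any two clause items weigh more than $T_0$. A set of weight $T_0$ therefore consists of one clause $C$ and literals of total weight $v(C)$. There are at most three such literals, since each weighs more than $B^3$. Comparing digits shows that there are exactly three, with the same first three power sums as $C$. By Newton's identities, they are the literals of $C$. Interpret the selected literals as false. Then some selection has no subset of weight $T_0$ if and only if the formula is satisfiable.

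Multiply all weights and the target $T_0$ by $\lambda>0$. Now $\Delta=0$ if the formula is unsatisfiable, and $\Delta\ge\lambda$ otherwise. In the first case $\zPB\le K$. We also have $w_{\min}\ge\lambda$ and $W=\lambda V$, where the integer $V$ is polynomial in $n$.

For (i), take $j=0$ and $\lambda=M\ln2$ for a positive integer $M$. For $n\ge2$, the instance has length $L\le Mn^{c}$, where $c$ is an absolute constant. If the formula is satisfiable, Lemma~\ref{lem:gadget}(b) with $\delta=\lambda$ gives
\[
\zPB\ge K\,\frac{2^{M-1}}{1+mV}.
\]
Choose $M=n^{\lceil(c+1)/\eta\rceil}$. Then $L^{1-\eta}\le M/n$, so the fraction exceeds $2^{L^{1-\eta}}$ for large $n$. An algorithm as in (i) would return a number greater than $K$ exactly when the formula is satisfiable.

For (ii), take $\lambda=\ln(1+1/(3V))$ and $j=3mV$. The instance has polynomial length, $W\le1/3$, and $j\rho\ge m$. All nonzero ratios exceed $\half$, and $K\ge1/4$. If the formula is satisfiable, Lemma~\ref{lem:gadget}(a) gives $\zPB\ge K+\lambda^2/(8+16j)$. This gap is at least the inverse of a polynomial in $n$, which proves the claim for additive error. The claim for relative error follows because $\zPB\le1$.
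\end{proof}

\section{Compact approximation and cuts}\label{sec:approx}

We now allow arbitrary networks, costs and scenarios. Auxiliary notation from Section~\ref{sec:hard} is no longer in force. Let
\[
\kappa\coloneqq\min\big(\{\half\}\cup\{q_a/r_a\colon a\in D,\ q_a>0\}\big).
\]

\begin{theorem}\label{thm:lp}
Let $\epsilon\in(0,1]$ and $(s,t)\in\Omega$. In time $L^{2^{O(1/\epsilon)}}$, one can construct a system of linear inequalities in $x$, $\pi$ and additional continuous variables with the following property. For every $x\in[0,1]^D$, the least feasible value of $\pi$ lies in $[\kappa^\epsilon O^{st}(x),\ O^{st}(x)]$.
\end{theorem}

Using one such system per scenario in \eqref{eq:pb} gives an LP with value in $[\kappa^\epsilon\zPB,\zPB]$. The systems are valid for SNIP, so they may also be added to the DEF.

\begin{corollary}\label{cor:ptas}
Fix $\epsilon\in(0,\half)$. For all instances, a number in $[\zPB-2\epsilon,\zPB]$ can be computed in polynomial time. For instances with $\kappa$ at least a fixed $\kappa_0>0$, a number in $[(1-\epsilon)\zPB,\zPB]$ can be computed in polynomial time.
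\end{corollary}
\begin{proof}
For the second claim, apply Theorem~\ref{thm:lp} with exponent $\epsilon/\ln(1/\kappa_0)$. For the first, replace $q_a$ by zero whenever $q_a/r_a<\epsilon$. This lowers every value of $\bar h_P$, and hence $\zPB$, by at most $\epsilon$. Then apply the second claim with $\kappa_0=\epsilon$.
\end{proof}

Rounding the ratios to a bounded number of values would not prove Theorem~\ref{thm:lp}, because the errors accumulate along a path. We round them finely instead, and coarsen the \emph{integrality} requirement to a bounded number of sums. In that fixed dimension, the validity of a cut has a short certificate that can be checked arc by arc. The certificate comes from the following result.

\begin{proposition}[Doignon \cite{doignon1973}]\label{prop:doignon}
If finitely many convex subsets of $\R^d$ have no common integer point, then some $2^d$ or fewer of them have no common integer point.
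\end{proposition}

Integrality constraints on a few linear forms are studied by Bader et~al.\ \cite{bader2018}, and optimality certificates of Doignon type by Baes et~al.\ \cite{baes2016}. Bienstock \cite{bienstock2008} gives approximate compact formulations for a single knapsack set. Our last step is the standard conversion of a dynamic program into an LP \cite{martin1990}.

\subsection{Valid inequalities}

Let $n\coloneqq|N|\ge2$ and $k\coloneqq\lceil8/\epsilon\rceil$. By bisection, find a rational $\xi\in(0,1)$ of polynomial encoding length with $\kappa^2\le\xi^{kn}\le\kappa$. Set $\zeta\coloneqq\xi^n$, so that $\zeta^4\ge\kappa^\epsilon$.

For $a\in A$, let $\ell_a$ be the least integer with $\xi^{\ell_a}\le r_a$. For $a\in D$ with $q_a>0$, let $d_a$ be the least integer with $\xi^{d_a}\le q_a/r_a$. Then $0\le\ell_a\le knL$ and $1\le d_a\le kn$. For a path $P$, let $P_+$ and $P_0$ be its interdictable arcs with $q_a>0$ and $q_a=0$, respectively. Inner products of arc vectors are taken over $P_+$. A path has fewer than $n$ arcs, so for binary $X$,
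\begin{equation}\label{eq:round}
\zeta^2\,\bar h_P(X)\ \le\ \xi^{\ell(P)+d^\top X}\prod_{a\in P_0}(1-X_a)\ \le\ \bar h_P(X).
\end{equation}

The \emph{class} of an arc with $q_a>0$ is $\lceil d_a/n\rceil\in\{1,\dots,k\}$. Let $v_a\in\Z^{k+1}$ be the unit vector of its class, followed by the entry $d_a$. For $X\in[0,1]^{P_+}$, the vector $\sum_av_aX_a$ lists the $k$ class sums of $X$ and then $d^\top X$. It lies in the box
\[
\mathcal{B}\coloneqq[0,n]^k\times[0,kn^2].
\]

For an integer $J$, define the convex decreasing function
\[
\phi_J(y)\coloneqq\max_{j=J,\dots,J+2k}\ \zeta^{j+1}\big[1-(1-\zeta)(y/n-j)\big].
\]
The $j$th term is the secant of $\zeta\xi^y$ through $y=jn$ and $y=(j+1)n$. The maximum over \emph{all} integers $j$ is thus the piecewise linear interpolant of $\zeta\xi^y$. On $[jn,(j+1)n]$, this interpolant lies between $\zeta\xi^y$ and $\zeta^{j+1}\le\xi^y$. Hence
\begin{equation}\label{eq:phi}
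\phi_J(y)\le\xi^y\ \text{ for all }y,\qquad\phi_J(y)\ge\zeta\xi^y\ \text{ for }Jn\le y\le(J+2k+1)n.
\end{equation}

Let $m\coloneqq2^{k+1}$. Given $\gamma\in\R_+^{P_+}$ and $\mu^1,\dots,\mu^m\in\R^{k+1}$, define
\begin{equation}\label{eq:eta}
\eta_i\coloneqq\sum_{a\in P_+}\min\{0,\ \gamma_a-v_a^\top\mu^i\},\qquad i=1,\dots,m.
\end{equation}

\begin{definition}
The tuple $(J,\beta,\gamma,\mu^1,\dots,\mu^m)$, where $\beta\in\R$ and $\gamma\ge0$, is a \emph{certificate} for $P$ if
\begin{equation}\label{eq:cert}
\beta\le\phi_J(w_{k+1})+\max_{1\le i\le m}\{w^\top\mu^i+\eta_i\}\qquad\text{for all }w\in\mathcal{B}\cap\Z^{k+1}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:valid}
A certificate for $P$ satisfies $\beta-\gamma^\top X\le\xi^{d^\top X}$ for all $X\in\{0,1\}^{P_+}$. If $\beta\ge0$, then the following inequality is valid for $H_P$:
\begin{equation}\label{eq:cut}
\pi\ge\xi^{\ell(P)}\Big(\beta-\sum_{a\in P_0}\beta x_a-\sum_{a\in P_+}\gamma_ax_a\Big).
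\end{equation}
\end{lemma}
\begin{proof}
Let $w=\sum_av_aX_a$. By \eqref{eq:eta}, $\eta_i\le\gamma^\top X-w^\top\mu^i$ for every $i$. The first claim now follows from \eqref{eq:cert} and \eqref{eq:phi}. If an arc of $P_0$ is interdicted, the right-hand side of \eqref{eq:cut} is nonpositive. Otherwise, \eqref{eq:cut} follows from the first claim and \eqref{eq:round}.
\end{proof}

\subsection{Strength of the inequalities}

We next show that the inequalities \eqref{eq:cut} approximate $g_P$, even when their coefficients are restricted to small sets that depend on neither $P$ nor $x$. Let $\nu\coloneqq1+m(k+2)$ and $B\coloneqq(4k\nu n^2)^{\nu+1}$. For integers $-k\le J\le kn$ and $1\le u\le B$, define
\[
\Gamma(J,u)\coloneqq\Big\{\frac1u\sum_{j=J+1}^{J+2k+2}\lambda_j\zeta^j\colon\lambda_j\in\Z,\ |\lambda_j|\le B\Big\}.
\]
The number of these sets and the size of each are $n^{2^{O(k)}}$.

\begin{lemma}\label{lem:strong}
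Let $P\in\mathcal{P}_{st}$ and $x\in[0,1]^D$ satisfy $g_P(x)>0$. There are $J,u$ in the above ranges and a certificate $(J,\beta,\gamma,\mu^1,\dots,\mu^m)$ for $P$ such that
\begin{enumerate}
\item[(a)] $\beta\ge0$, and $\beta$ and all entries of $\gamma,\mu^1,\dots,\mu^m$ belong to $\Gamma(J,u)$;
\item[(b)] the right-hand side of \eqref{eq:cut} at $x$ is at least $\zeta^4g_P(x)$.
\end{enumerate}
\end{lemma}

The proof uses Lemma~\ref{lem:mixed}, which bounds the loss from coarsening integrality. For $\hat x\in[0,1]^{P_+}$, let
\begin{align*}
G(\hat x)&\coloneqq\min\{\E\,\xi^{d^\top X}\colon X\text{ is a random vector in }\{0,1\}^{P_+},\ \E X=\hat x\},\\
\mathcal{M}&\coloneqq\Big\{X\in[0,1]^{P_+}\colon\sum_{a\in P_+}v_aX_a\in\Z^{k+1}\Big\}.
\end{align*}

\begin{lemma}\label{lem:mixed}
Let $\hat x\in[0,1]^{P_+}$ and $J\coloneqq\lfloor d^\top\hat x/n\rfloor+1-k$. Every finitely supported random vector $X$ in $\mathcal{M}$ with $\E X\le\hat x$ satisfies $\E\,\phi_J(d^\top X)\ge\zeta^2G(\hat x)$.
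\end{lemma}
\begin{proof}
Consider a point $\bar X\in\mathcal{M}$, and let $\mathcal{R}$ be the set of points in the unit cube with the same class sums. These sums are integers, so $\mathcal{R}$ is a product of hypersimplices. Its vertices are binary, and adjacent vertices differ by an exchange of two arcs in one class. Along an edge of $\mathcal{R}$, the inner product with $d$ therefore changes by less than $n$. Every vertex of $\{Y\in\mathcal{R}\colon d^\top Y=d^\top\bar X\}$ is a vertex of $\mathcal{R}$ or lies on an edge of $\mathcal{R}$. It follows that $\bar X$ is a convex combination of binary points $Y$ with $d^\top Y+n\ge d^\top\bar X$.

Apply this decomposition to each value of $X$. Then switch coordinates from zero to one, with suitable probabilities, until the mean is $\hat x$. Because $\phi_J$ is decreasing, we obtain a binary random vector $Y$ with $\E Y=\hat x$ and
\[
\E\,\phi_J(d^\top X)\ge\E\,\phi_J(d^\top Y+n).
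\]
Among all binary random vectors with mean $\hat x$, choose $Y$ to minimize the right-hand side and, subject to this, to minimize $\E(d^\top Y)^2$.

Suppose the support of $Y$ contains points $Y^1,Y^2$ with $d^\top Y^2-d^\top Y^1>kn$. Some arc $a$ has $Y_a^2=1$ and $Y_a^1=0$. Exchange this coordinate between equal positive masses of the two points, which preserves the mean. Because $0<d_a\le kn$, the two new values of $d^\top Y$ lie strictly between the old ones and have the same sum. By convexity, the first objective does not increase and the second decreases, a contradiction.

Thus $|d^\top Y-d^\top\hat x|\le kn$ on the support of $Y$. By the choice of $J$, we have $d^\top Y+n\in[Jn,(J+2k+1)n]$. Then \eqref{eq:phi} gives $\E\,\phi_J(d^\top Y+n)\ge\zeta^2\,\E\,\xi^{d^\top Y}\ge\zeta^2G(\hat x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strong}]
We first account for the arcs of $P_0$. Let $\theta\coloneqq1-x(P_0)$. If $\theta\le0$, the events $\{X_a=1\}$, $a\in P_0$, can be chosen in \eqref{eq:g} to cover the probability space, giving $g_P(x)=0$. Hence $\theta>0$. Set $\hat x_a\coloneqq\min\{1,x_a/\theta\}$ for $a\in P_+$.

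On an event of probability $\theta$, interdict no arc of $P_0$, and use on $P_+$ a distribution attaining $G(\hat x)$. On the complementary event, interdict exactly one arc of $P_0$, so that $a\in P_0$ is interdicted with overall probability $x_a$. The remaining probability $x_a-\theta\hat x_a\le1-\theta$ of each $a\in P_+$ also fits in the complementary event. By \eqref{eq:g} and \eqref{eq:round},
\begin{equation}\label{eq:zero}
\zeta^2g_P(x)\le\xi^{\ell(P)}\,\theta\,G(\hat x).
\end{equation}
It suffices to find a certificate with entries in some $\Gamma(J,u)$ such that
\begin{equation}\label{eq:goal}
\beta-\gamma^\top\hat x\ge\zeta^2G(\hat x),\qquad\gamma_a=0\ \text{ whenever }\hat x_a=1.
\end{equation}
Indeed, \eqref{eq:goal} implies $\beta>0$ and $\gamma^\top x=\theta\gamma^\top\hat x$. The right-hand side of \eqref{eq:cut} is then $\xi^{\ell(P)}\theta(\beta-\gamma^\top\hat x)$, which is at least $\zeta^4g_P(x)$ by \eqref{eq:zero}.

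\emph{Step 1: existence of a certificate.} Take $J$ from Lemma~\ref{lem:mixed}, and note that $-k\le J\le kn$. The set $\mathcal{M}$ is a finite union of polytopes, on each of which $d^\top X$ is constant. Minimize $\E\,\phi_J(d^\top X)$ over distributions on their vertices, subject to $\E X_a\le\hat x_a$ for the arcs with $\hat x_a<1$. This LP is feasible because $0\in\mathcal{M}$, and its value is at least $\zeta^2G(\hat x)$ by Lemma~\ref{lem:mixed}. An optimal dual solution gives $\beta$ and $\gamma\ge0$ that satisfy \eqref{eq:goal} and
\[
\beta-\gamma^\top X\le\phi_J(d^\top X),\qquad X\in\mathcal{M}.
\]
For $w\in\mathcal{B}\cap\Z^{k+1}$, the LP $\min\{\gamma^\top X\colon\sum_av_aX_a=w,\ X\in[0,1]^{P_+}\}$ is therefore infeasible or has value at least $\beta-\phi_J(w_{k+1})$. In either case, LP duality gives a multiplier $\mu(w)\in\R^{k+1}$ such that $w$ does not belong to
\[
C_w\coloneqq\Big\{w'\in\mathcal{B}\colon\phi_J(w'_{k+1})+w'^\top\mu(w)+\sum_{a\in P_+}\min\{0,\gamma_a-v_a^\top\mu(w)\}<\beta\Big\}.
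\]
The sets $C_w$ are convex and have no common integer point. By Proposition~\ref{prop:doignon}, some $m$ of them, with repetition allowed, have no common integer point. Their multipliers $\mu^1,\dots,\mu^m$ satisfy \eqref{eq:cert}.

\emph{Step 2: reducing the number of independent coefficients.} Keep $\beta$ and the multipliers fixed, and keep $\gamma_a=0$ when $\hat x_a=1$. For every other $a\in P_+$, the numbers $v_a^\top\mu^1,\dots,v_a^\top\mu^m$ divide $[0,\infty)$ into closed intervals. Confine $\gamma_a$ to one that contains its current value. On the resulting box, each $\eta_i$ is an affine function of $\gamma$. Minimize $\gamma^\top\hat x$ over this box, subject to the $m$ equations that keep $\eta_1,\dots,\eta_m$ unchanged.

The feasible region is a nonempty polyhedron in the nonnegative orthant, and $\hat x\ge0$, so there is an optimal vertex. Replacing $\gamma$ by this vertex preserves \eqref{eq:cert} and \eqref{eq:goal}. At most $m$ of its coordinates lie strictly inside their intervals, and we call these coordinates \emph{free}. Every other coordinate equals $0$ or $v_a^\top\mu^i$ for some $i$.

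\emph{Step 3: restricting the coefficients.} Treat $\beta$, the multipliers and the free coordinates as variables. There are at most $\nu$ of them. Replace every other $\gamma_a$ by the expression $0$ or $v_a^\top\mu^i$ from Step 2, using $0$ when $\hat x_a=1$. Maximize $\beta-\gamma^\top\hat x$ subject to the following constraints, all of which hold at the current certificate.
\begin{itemize}
\item For each $a\in P_+$, the inequality $\gamma_a\ge0$.
\item For each $a\in P_+$ and each $i$, one of $\gamma_a\le v_a^\top\mu^i$ and $\gamma_a\ge v_a^\top\mu^i$ that currently holds. Under these constraints, each $\eta_i$ is a linear function of the variables.
\item For each $w\in\mathcal{B}\cap\Z^{k+1}$, the inequality $\beta-w^\top\mu^i-\eta_i\le\phi_J(w_{k+1})$, where $i$ currently attains the maximum in \eqref{eq:cert}.
\end{itemize}
Every feasible solution is a certificate, so the objective is at most $G(\hat x)$ by Lemma~\ref{lem:valid}. Hence this LP has optimal solutions, and all of them satisfy \eqref{eq:goal}. One of them, on a minimal optimal face, is obtained by setting some variables to zero and solving a nonsingular square subsystem of the constraints at equality.

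The constraint matrix is integral, with entries of absolute value at most $3kn^2$. Each right-hand side is zero or $\phi_J(y)$ for an integer $y\in[0,kn^2]$. For some $j\in\{J,\dots,J+2k\}$,
\[
n\phi_J(y)=(n-y+jn)\,\zeta^{j+1}+(y-jn)\,\zeta^{j+2}.
\]
Because $|j|\le2kn$, both integer coefficients have absolute value at most $4kn^2$. Let $u$ be $n$ times the absolute determinant of the subsystem, so that $1\le u\le B$. By Cramer's rule, every variable has the form $u^{-1}\sum_{j=J+1}^{J+2k+2}\lambda_j\zeta^j$, with integers $|\lambda_j|\le\nu!\,(4kn^2)^\nu$. Forming $v_a^\top\mu^i$ multiplies this bound by at most $kn+1$, and the result is still at most $B$. Thus all entries of the certificate belong to $\Gamma(J,u)$.
\end{proof}

\subsection{Compact formulation}

Condition \eqref{eq:cert} depends on $P$ and $\gamma$ only through the $m$ sums $\eta_i$. We can therefore represent the required inequalities \eqref{eq:cut} as paths in a polynomial number of small acyclic graphs.

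\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Enumerate all $J$ and $u$, all nonnegative $\beta\in\Gamma(J,u)$, and all $\mu^1,\dots,\mu^m\in\Gamma(J,u)^{k+1}$. For each choice, build a graph whose states record five things: a step count less than $n$, a node of the network, an integer $\bar\ell$, a vector $\eta\in\R^m$, and the choice itself. The initial state is at $s$, with step count $0$, $\bar\ell=0$ and $\eta=0$. A transition follows an arc $a$ out of the current node, increases the step count by one, and adds $\ell_a$ to $\bar\ell$. Its length and its effect on $\eta$ are as follows.
\begin{itemize}
\item If $a\notin D$, the length is $0$ and $\eta$ is unchanged.
\item If $a\in D$ and $q_a=0$, the length is $\beta x_a$ and $\eta$ is unchanged.
\item If $a\in D$ and $q_a>0$, there is one transition for each nonnegative $\gamma_a\in\Gamma(J,u)$. It has length $\gamma_ax_a$ and adds $\min\{0,\gamma_a-v_a^\top\mu^i\}$ to each $\eta_i$.
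\end{itemize}
We keep only reachable states. A state is \emph{accepting} if its node is $t$ and its vector $\eta$ satisfies \eqref{eq:cert}. Introduce a variable $\psi_\sigma$ for each state $\sigma$ of each graph, and impose
\begin{subequations}\label{eq:system}
\begin{alignat}{2}
\psi_\sigma&=0,&&\sigma\text{ initial},\\
\psi_{\sigma'}&\le\psi_\sigma+\text{length of the transition},\qquad&&\text{each transition }\sigma\to\sigma',\\
\pi&\ge\xi^{\bar\ell}(\beta-\psi_\sigma),&&\sigma\text{ accepting},\\
\pi&\ge0.&&
\end{alignat}
\end{subequations}
For fixed $x$, the largest values of $\psi$ allowed by the first two constraints are the distances from the initial states. The least feasible $\pi$ is thus the maximum of zero and the right-hand sides of \eqref{eq:cut}, taken over the $s$--$t$ walks and certificates described by paths to accepting states.

Such a walk has fewer than $n$ arcs. Regard repeated occurrences of an arc as distinct copies, apply Lemma~\ref{lem:valid}, and give all copies of $a$ the value $x_a$. For binary $x$, the right-hand side of \eqref{eq:cut} is then at most the product of the evasion probabilities along the walk. This product is at most $\bar h_P(x)$, where $P$ is a fixed simple $s$--$t$ path contained in the walk. The inequality is therefore valid for $\conv(H_P)$, and the least feasible $\pi$ is at most $O^{st}(x)$ for all $x\in[0,1]^D$.

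Conversely, suppose $O^{st}(x)=g_P(x)>0$. The certificate in Lemma~\ref{lem:strong} describes a path to an accepting state in one of the graphs. Hence $\pi\ge\zeta^4O^{st}(x)\ge\kappa^\epsilon O^{st}(x)$.

It remains to bound the size. There are $n^{2^{O(k)}}$ graphs, and $0\le\bar\ell\le kn^2L$. Each $\eta_i$ has the form $u^{-1}\sum_{j=J+1}^{J+2k+2}\lambda_j\zeta^j$ with integers $|\lambda_j|\le n(kn+2)B$, so the vector $\eta$ takes $n^{2^{O(k)}}$ values in each graph. Condition \eqref{eq:cert} is checked by enumerating $n^{O(k)}$ points. All numbers are rational, with encoding length $2^{O(k)}L^{O(1)}$. Thus \eqref{eq:system} can be constructed in time $L^{2^{O(k)}}$.
\end{proof}

\section{Conclusion}

We have determined the complexity of the bound obtained by convexifying SNIP one path at a time. It is $\Pi_2^p$-complete, and hard to approximate, on networks where the integer problem is easy. On every network, it can be approximated within a factor $\kappa^\epsilon$ by a compact LP. Theorem~\ref{thm:inapprox} shows that, unless $\mathrm{P}=\mathrm{NP}$, this factor cannot be replaced by a constant, and the running time cannot be made polynomial in $1/\epsilon$.

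Our hard instances use many different ratios, so the lower bounds do not apply to the common-ratio test instances of \cite{towle2018}. The size of \eqref{eq:system} is doubly exponential in $1/\epsilon$, and we do not propose it for computation. A natural next question is whether the same accuracy can be reached in time $f(\epsilon)L^{O(1)}$ for some function $f$.

\end{document}
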